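# Independent Bandit Learning in General-Sum Games: Square-Root Nash Regret without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ players who repeatedly play an unknown general-sum game, either in normal form or as an episodic Markov game. Each player sees only the state, her own actions and her own noisy rewards. There is no communication and no shared randomness. Performance is measured by *Nash regret*, the sum over $T$ episodes of the largest gain that a player could obtain by deviating. We propose TACIT (**T**esting **A**nd **C**onsistent **I**nference over **T**ypes), which attains $\tilde O(\sqrt T)$ Nash regret with high probability in every such game. This dependence on $T$ is optimal up to logarithms, even for a centralized learner. The bound involves no gap, genericity or reachability condition, and its other factors are polynomial in the numbers of players, steps, states and individual actions and in the metric entropy of the game class. In normal-form games, each player can also keep $\tilde O(\sqrt T)$ regret against arbitrary opponents. The result is statistical: TACIT is not computationally efficient.

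## 1 Introduction

Learning in games asks whether players who adapt to their own experience end up playing an equilibrium. In many applications that experience is very limited.

- **Pricing:** A seller observes her own prices and sales, but not the discounts or profits of her competitors.
- **Spectrum Access:** A device observes whether its own packets get through, but not the channels that other devices use.

A rule that uses neither the actions nor the rewards of other players is called *radically uncoupled* (Foster and Young 2006), or an *independent learner*. A central controller who sees all actions and rewards can attain $\tilde O(\sqrt T)$ Nash regret in general-sum Markov games (Liu et al. 2021). For independent learners, the rates we know of require structure, such as zero-sum or potential payoffs. Without structure, existing guarantees are asymptotic and rely on random search.

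The difficulty is that a player's equilibrium mixture is determined by the payoffs of the others, which she never sees. It has therefore remained open whether independent learners can match the centralized rate in general games. We show that they can.

### 1.1 Main Contributions

- In Section 3, we describe TACIT. Each player compresses her data into a short list, her *type*, which changes only when a likelihood test rejects her forecast. A fixed table of tie-breaking bonuses makes the outcomes of these tests almost a function of the game alone. The other players can then learn to predict them.
- In Section 4, we prove a high-probability $\tilde O(\sqrt T)$ bound on Nash regret that is uniform over any class of games. To our knowledge, this is the first such bound for independent learners in general-sum games, even with two players and one state.
- In Section 5, we apply the bound to normal-form, graphical and Markov games, and compare it with known lower bounds.
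- In Section 6, we show that in normal-form games the guarantee is compatible with $\tilde O(\sqrt T)$ regret against arbitrary opponents.

### 1.2 Related Works

The closest works on unstructured games concern regret testing. Foster and Young (2006) approach equilibrium in all two-player games, and Germano and Lugosi (2007) prove almost sure convergence in generic $N$-player games. Yongacoglu et al. (2023) reach approximate equilibrium in symmetric stochastic games. These methods search strategy space at random and give no comparable rate.

Rates are available under structure. In zero-sum matrix games, Cai et al. (2023) obtain polynomial last-iterate rates, which Fiegel et al. (2025) improve to $\tilde O(t^{-1/4})$. Summing the latter gives Nash regret $\tilde O(T^{3/4})$. Decentralized Nash regret of order $T^{5/6}$ is known for congestion games (Cui et al. 2022), and of order $T^{4/5}$ for potential games (Dong et al. 2024). Recent works treat zero-sum and identical-interest stochastic games (Donmez et al. 2026), independent chains (Etesami 2026) and Markov $\alpha$-potential games (arXiv:2612.40623). These algorithms are far simpler than ours, and several give last-iterate guarantees, which we do not.

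We borrow several ideas. Self-consistent play under a common prior goes back to Jordan (1991), whose players observe all actions. Goldberg and Roth (2016) shrink a set of candidate games to find equilibria with few centralized queries. Our response map is the log-barrier form of inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020), which Levy et al. (2023) apply to occupancy measures. Exponential perturbations make near-ties rare (Kalai and Vempala 2005, Miller et al. 2013). Making decisions insensitive to sampling noise is the aim of replicable learning (Impagliazzo et al. 2022). Our contribution is to combine these so that the players' tests remove more uncertainty than their private noise creates.

## 2 Problem Formulation

An episodic Markov game has $N$ players, $H$ steps, a finite state set $S$ with a fixed initial state $s_1$, and action sets $A_i$ of size at most $K$. At step $h$ in state $s$, the players choose a joint action $\mathbf a$. The rewards and the next state are drawn from a joint law that depends only on $(h,s,\mathbf a)$. Normal-form games are the case $H=|S|=1$.

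We take rewards in $\{0,1\}$, since a player can replace a reward $r\in[0,1]$ by a private Bernoulli$(r)$ draw. Let $p_{i,h}(\cdot\mid s,\mathbf a)$ be the law on $\mathcal Y=\{0,1\}\times S$ of player $i$'s reward and the next state.

A Markov policy $x_i$ gives a distribution on $A_i$ for each step and state (only $s_1$ at step 1). These policies form a compact convex set $X_i$. Let $V_i(x)$ be player $i$'s expected total reward under the profile $x$, and define
$$\mathrm{Gap}(x)=\max_{i}\max_{\pi\in X_i}\big[V_i(\pi,x_{-i})-V_i(x)\big].$$

The game $G$ is an unknown member of a known class $\mathcal G$, which may contain all games of the given size. Each player knows her own index, the horizon $T\ge2$ and a confidence level $\delta\in(0,1/2]$. Before episode $t$, player $i$ chooses a policy $x_{i,t}$ from her own past observations. She samples actions with private randomness and observes her trajectory $o_{i,t}$ of states, own actions and own rewards. The Nash regret is
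$$\mathrm{Regret}_{\rm Nash}=\sum_{t=1}^T\mathrm{Gap}(x_t).$$

**Views.** A *view* of player $i$ is a single-agent MDP, given by distributions $v(\cdot\mid k)$ on $\mathcal Y$ for triples $k=(h,s,a)$ with $a\in A_i$ (and $s=s_1$ if $h=1$). There are at most $M=H|S|K$ triples. For a policy $\pi$ in view $v$, let $J(\pi,v)$ be its value, $Q(\pi,v)$ its trajectory law, and $q^{\pi,v}(k)$ its probability of visiting $k$. Under the profile $x$, player $i$ faces the view
$$v_i^{G}(x)(\cdot\mid h,s,a)=\mathbb E_{a_{-i}\sim x_{-i,h}(\cdot\mid s)}\ p_{i,h}(\cdot\mid s,a,a_{-i}).\tag{1}$$
Thus $V_i(\pi,x_{-i})=J(\pi,v_i^G(x))$, and her trajectory has law $Q(x_i,v_i^G(x))$.

**Hypotheses.** A *model* is any family of distributions $p_{i,h}(\cdot\mid s,\mathbf a)$ on $\mathcal Y$, and it defines views through (1). The distance between two models is the largest total variation (TV) distance between corresponding distributions.

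Put $\epsilon_0=\delta/(4NHT)$. Take a smallest set of models that covers $\mathcal G$ within distance $\epsilon_0$, and let $n$ be its size. Mix every distribution in these models with the uniform distribution on $\mathcal Y$, with weight $\epsilon_0$ on the latter. Call the resulting $n$ models *hypotheses*.

Every view of a hypothesis is *smooth*, meaning that all its entries are at least $\epsilon_0/(2|S|)$. Every $G\in\mathcal G$ is within $2\epsilon_0$ of some hypothesis $\theta^*$. Coupling step by step, for all $i,\pi,x$,
$$\mathrm{TV}\big(Q(\pi,v_i^G(x)),\,Q(\pi,v_i^{\theta^*}(x))\big)\le 2H\epsilon_0=\frac{\delta}{2NT}.\tag{2}$$

**Remark 1 (Why Direct Approaches Fall Short).** Players could try to send messages through each other's rewards. If one player's influence on another has size $\Delta$, a bit takes about $\Delta^{-2}$ episodes, each of which may have constant gap. Ignoring the influence may cost $\Delta T$. This trade-off suggests $T^{2/3}$ rather than $\sqrt T$.

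Alternatively, each player could forecast her view by averaging over the hypotheses. But her view also depends on the other players' policies, and hence on their private noise. The relevant set of hypotheses then grows with time.

## 3 TACIT: Testing and Consistent Inference over Types

The players share a deterministic tree of *worlds*, computed from public parameters before play begins. Each world specifies a hypothesis and a type for every player. During play, a player tracks only her own type. Set
$$B=2+H\log\frac{2|S|}{\epsilon_0},\qquad z=\log\frac{512NTn^8}{\delta},\qquad R=2^{40}N^2B^7z^3,$$
$$\Lambda=16B^2R,\qquad w=\frac{R}{2^{14}NB^2z},\qquad \rho=\frac{2zw}{R}=\frac1{2^{13}NB^2},\qquad \lambda=1-10\rho.$$
Here $\Lambda$ is a test threshold, $R$ bounds the bonuses, and $w$ is a tolerance for noise. We have $B,w\le R$ and $w=16\sqrt{Bz\Lambda}$.

For a parameter $\gamma>0$ and a smooth view $\hat v$, define the *response*
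$$b_i(\hat v)=\arg\max_{\pi\in X_i}\Big\{J(\pi,\hat v)+\frac1\gamma\sum_k\log q^{\pi,\hat v}(k)\Big\}.$$
Proposition 1 below shows that $b_i$ is well defined and continuous.

A *type* is a list of entries $(u,c)$ with increasing $u$, where $u$ is an episode and $c$ is a world of that episode. A *world* of episode $t$ is a tuple $\omega=(\theta,\sigma_1,\dots,\sigma_N)$ of a hypothesis and $N$ types whose entries all have $u<t$. Its ancestor $\omega|u$ is obtained by deleting all entries from episode $u$ onward. We write $|\sigma|$ for the number of entries of $\sigma$, and $|\omega|=\sum_i|\sigma_i|$.

We construct finite sets $\mathcal W_t$ of worlds with probability weights $\mu_t$. The *cell* $C_{i,t}(\sigma)$ is the set of worlds in $\mathcal W_t$ in which player $i$ has type $\sigma$. The set $\mathcal W_1$ contains one world per hypothesis, with empty types and weight $1/n$. Episode $t$ of the construction has three steps.

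**Step 1. Consistent Forecasts:** Assign a policy $x_{i,t}(\sigma)$ to each nonempty cell. In the world $\omega=(\theta,\sigma_1,\dots,\sigma_N)$, player $i$ then faces the view
$$v_{i,t}(\omega)=v_i^\theta\big(x_{1,t}(\sigma_1),\dots,x_{N,t}(\sigma_N)\big).$$
Her forecast $\hat v_{i,t}(\sigma)$ is the $\mu_t$-weighted average of $v_{i,t}(\omega)$ over $C_{i,t}(\sigma)$, which is again smooth. We require
$$x_{i,t}(\sigma)=b_i\big(\hat v_{i,t}(\sigma)\big)\quad\text{for every nonempty cell.}\tag{3}$$
The right side is a continuous map from a finite product of the sets $X_i$ to itself. Brouwer's theorem gives a solution, and we fix one.

**Step 2. Likelihood Scores:** Fix a nonempty cell $C_{i,t}(\sigma)$. Let $\tau$ be the episode after the last entry of $\sigma$, or $\tau=1$ if $\sigma$ is empty. We call $I=\{\tau,\dots,t\}$ the current *round*. For $u\in I$ and $c\in C_{i,t}(\sigma)$, put
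$$Q_u^c=Q\big(x_{i,u}(\sigma),v_{i,u}(c|u)\big),\qquad \hat Q_u=Q\big(x_{i,u}(\sigma),\hat v_{i,u}(\sigma)\big).$$
A player of type $\sigma$ can compute from her own data the score
$$L(c)=\sum_{u\in I}\log\frac{Q_u^c(o_{i,u})}{\hat Q_u(o_{i,u})}.$$
In a world $\omega$ of the same cell, its noiseless counterpart is $L^\omega(c)=E_{i,t}(\omega)-D_{i,t}(\omega,c)$, where
$$E_{i,t}(\omega)=\sum_{u\in I}\mathrm{KL}(Q_u^\omega\|\hat Q_u),\qquad D_{i,t}(\omega,c)=\sum_{u\in I}\mathrm{KL}(Q_u^\omega\|Q_u^c).$$

**Step 3. Tie-Breaking and Branching:** Choose bonuses $\xi_{i,t}(c)\in[0,R]$ for all players $i$ and all $c\in\mathcal W_t$. A player's *options* are to keep her type, denoted $\bot$, or to append $(t,c)$ for some $c$ in her cell. In the world $\omega$, give the options the values
$$Y(\bot)=\Lambda,\qquad Y(c)=L^\omega(c)+\xi_{i,t}(c).$$
An option is *admissible* if its value is within $w$ of the largest value.

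The world $\omega$ has one child for each choice of an admissible option for every player, and its weight is split equally among its children. These children form $\mathcal W_{t+1}$. We choose the bonuses so that
$$\Phi_{t+1}\le\Big(1+\frac1T\Big)\Phi_t,\qquad\text{where}\quad \Phi_t=\sum_{\omega\in\mathcal W_t}\frac{\lambda^{|\omega|}}{\mu_t(\omega)}.\tag{4}$$
Proposition 3 shows that this is possible.

> **Algorithm 1 (TACIT, player $i$).** Start with the empty type $\sigma$. For $t=1,\dots,T$:
> 1. If $C_{i,t}(\sigma)$ is empty, play the uniform policy from now on.
> 2. Otherwise, play $x_{i,t}(\sigma)$ and observe $o_{i,t}$.
> 3. Find $c\in C_{i,t}(\sigma)$ maximizing $L(c)+\xi_{i,t}(c)$. If the maximum exceeds $\Lambda$, append $(t,c)$ to $\sigma$.

**Remark 2 (Role of the Bonuses).** A slowly growing score could spend many episodes near the threshold. Noise would then decide when the test fires, and the other players would have many timings to learn. The bonuses make most tests fire by a clear margin. They are constants in the algorithm, and one table works for every game in $\mathcal G$. They are not shared randomness.

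## 4 Regret Analysis

Let $\mathcal E=2^{54}N^3B^{11}z^4$. We have not optimized constants or exponents.

**Theorem 1.** *Suppose that all players follow TACIT. For every $G\in\mathcal G$ and $\gamma>0$, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\Big(\mathrm{Gap}(x_t)-\frac{2M}\gamma\Big)_+\le 3\gamma H^3\mathcal E+H.$$
*In particular, for $\gamma=\sqrt{MT/(H^3\mathcal E)}$, with probability at least $1-\delta$,*
$$\mathrm{Regret}_{\rm Nash}\le \mathcal R_T:=5\sqrt{MH^3\mathcal E\,T}+H=O\Big(N^{3/2}H^2B^{11/2}z^2\sqrt{|S|KT}\Big).$$

Since $\mathrm{Gap}\le H$, taking $\delta=1/T$ bounds the expected Nash regret by $\mathcal R_T+H$. Restarting at powers of two removes the need to know $T$, at the cost of logarithmic factors.

*Proof.* We use four propositions, which are proved in the appendix. The first converts forecast error into deviation gain.

**Proposition 1.** *The map $b_i$ is well defined and continuous on smooth views. Let $x_i=b_i(\hat v)$ and $\hat q=q^{x_i,\hat v}$. For every smooth view $v$ and every $\pi\in X_i$,*
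$$J(\pi,v)-J(x_i,v)+\frac1{2\gamma}\sum_k\frac{q^{\pi,\hat v}(k)}{\hat q(k)}\le\frac{2M}\gamma+3\gamma H^3\,\mathrm{KL}\big(Q(x_i,v)\,\|\,Q(x_i,\hat v)\big).$$

The second shows that a round accumulates little forecast error, and that each completed round shrinks the player's cell. Put $\kappa=1/(112B^2)$.

**Proposition 2.** *For any bonuses in $[0,R]$, and all $i$, $t$, $\omega\in\mathcal W_t$ and $\sigma$:*

*(a) $E_{i,t}(\omega)\le2\Lambda$;*

*(b) $\mu_t(C_{i,t}(\sigma))\le(1+\kappa)^{-|\sigma|}$.*

Condition (4) makes the weight of a world decrease more slowly than the weight of its cells. Since a cell contains its worlds, the number of rounds must be small.

**Proposition 3.** *Bonuses satisfying (4) exist for every $t\le T$. With these bonuses, $|\mathcal W_t|\le8n^4$, and every type in every world of $\mathcal W_t$ has at most $448B^2z$ entries.*

Finally, actual play stays in the tree. Let $\theta^*$ satisfy (2), and let $\omega_t$ consist of $\theta^*$ and the players' actual types at the start of episode $t$.

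**Proposition 4.** *With probability at least $1-\delta$, we have $\omega_t\in\mathcal W_t$ for all $t\le T$.*

Work on this event. Let $\mathrm{KL}_{i,t}=\mathrm{KL}(Q_t^{\omega_t}\|\hat Q_t)$ be player $i$'s forecast error in episode $t$. Her episodes split into at most $449B^2z$ rounds, and each round contributes at most $2\Lambda$. Hence
$$\sum_{i=1}^N\sum_{t=1}^T\mathrm{KL}_{i,t}\le N\cdot449B^2z\cdot32B^2R\le\mathcal E.\tag{5}$$
The profile played in episode $t$ is the one assigned to $\omega_t$, so $v_{i,t}(\omega_t)=v_i^{\theta^*}(x_t)$. By (2), values under $G$ and under $\theta^*$ differ by at most $H/(2T)$. Equation (3) and Proposition 1 therefore give
$$\mathrm{Gap}(x_t)\le\frac HT+\frac{2M}\gamma+3\gamma H^3\sum_i\mathrm{KL}_{i,t}.$$
Summing over $t$ and using (5) proves the first claim. The second follows by substituting $\gamma$. ∎

## 5 Examples

Take $\delta=1/T$ and $K\ge2$, and let $\tilde O$ hide logarithms of $N,K,H,|S|$ and $T$. If $\log n=\tilde O(d)$ with $d\ge1$, Theorem 1 gives
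$$\mathbb E[\mathrm{Regret}_{\rm Nash}]=\tilde O\big(N^{3/2}H^{15/2}d^2\sqrt{|S|KT}\big).$$

**1. Normal-Form Games:** Rounding all mean rewards to a grid of width $\epsilon_0$ gives $d=NK^N$.

**Corollary 1.** *Over all normal-form games, TACIT has expected Nash regret $\tilde O(N^{7/2}K^{2N+1/2}\sqrt T)$. For two players this is $\tilde O(K^{9/2}\sqrt T)$.*

**2. Graphical Games:** Suppose that each player's mean reward depends on her own action and on those of at most $D$ others, whose identities are unknown. There are at most $N^{ND}$ dependence graphs, each with at most $NK^{D+1}$ mean rewards. So we may take $d=NK^{D+1}$.

**Corollary 2.** *Over these games, TACIT has expected Nash regret $\tilde O(N^{7/2}K^{2D+5/2}\sqrt T)$, which is polynomial in the number of players.*

**3. Markov Games:** A model consists of at most $NH|S|K^N$ distributions on $2|S|$ points. Rounding each to a grid of width $1/\lceil|S|/\epsilon_0\rceil$ gives $d=NH|S|^2K^N$.

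**Corollary 3.** *Over all episodic general-sum Markov games, TACIT has expected Nash regret $\tilde O(N^{7/2}H^{19/2}|S|^{9/2}K^{2N+1/2}\sqrt T)$.*

### 5.1 Lower Bounds for Nash Regret

Known results show that three features of these guarantees cannot be removed.

*The rate $\sqrt T$.* Each class above contains games in which player 1 faces a $K$-armed Bernoulli bandit and all other rewards are zero. Nash regret is then her bandit regret. Its worst-case expectation is $\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al. 2002), even for a centralized learner.

*The exponential dependence on $N$ in Corollary 1.* For some constant $\epsilon>0$, finding an $\epsilon$-Nash equilibrium of a binary-action game requires $2^{\Omega(N)}$ payoff queries, even with randomization (Rubinstein 2016). An episode can be simulated with one query, and a uniformly chosen episode has expected gap $\mathbb E[\mathrm{Regret}_{\rm Nash}]/T$.

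*Computational inefficiency.* Approximating a Nash equilibrium of a two-player game to inverse polynomial accuracy is PPAD-hard (Chen et al. 2009). A polynomial-time rule satisfying Corollary 1 would give a randomized polynomial-time algorithm for that problem.

## 6 Protection against Arbitrary Opponents

A player may not trust the others to follow TACIT. In normal-form games she can protect herself with a monitor. Let $a_t$ and $y_t$ be player $i$'s action and reward. Let $r_t(a)$ be the conditional mean reward of action $a$ given the past, and put
$$g_t(a)=r_t(a)-\langle x_{i,t},r_t\rangle.$$
Take $\delta=1/T$ and $\gamma=\sqrt{KT/\mathcal E}$, and set $\eta=1/(4(K+\gamma))$ and $\ell=\log(2NK/\delta)$. The player tracks
$$U_t(a)=\sum_{u\le t}\Big(\frac{y_u\mathbf 1\{a_u=a\}}{x_{i,u}(a)}-y_u+\frac{\eta}{x_{i,u}(a)}\Big).$$
If $\max_aU_t(a)>\mathcal R_T+\ell/\eta$, she switches permanently to EXP3.

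**Theorem 2.** *If all players use this rule, then $\mathrm{Regret}_{\rm Nash}\le\mathcal R_T$ with probability at least $1-2/T$. Whatever the others do, a player who uses it has*
$$\max_a\ \mathbb E\sum_{t=1}^Tg_t(a)\le\mathcal R_T+10(K+\gamma)\ell+2\sqrt{KT\log K}+1.$$

The proof is in Appendix F.

## 7 Conclusion

Independent learners with bandit feedback can attain the centralized $\tilde O(\sqrt T)$ rate for Nash regret in every finite general-sum normal-form or episodic Markov game. They need a common program, a common clock and their own indices, but no messages or shared randomness. Two questions remain. One is the optimal dependence on the metric entropy, which is quadratic in our bound. The other is the best last-iterate rate that holds uniformly over general-sum games.

## References

- Abe, N., P. Long. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.
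- Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Birgé, L., P. Massart. 1998. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*.
- Bubeck, S., N. Cesa-Bianchi. 2012. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*
- Cai, Y., H. Luo, C.-Y. Wei, W. Zheng. 2023. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.
- Chen, X., X. Deng, S.-H. Teng. 2009. Settling the complexity of computing two-player Nash equilibria. *J. ACM*.
- Cui, Q., Z. Xiong, M. Fazel, S. Du. 2022. Learning in congestion games with bandit feedback. *NeurIPS*.
- Dong, J., B. Wang, Y. Yu. 2024. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*.
- Donmez, A., Y. Arslantas, M. Sayin. 2026. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606.
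- Etesami, S. R. 2026. Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181.
- Fiegel, C., P. Ménard, T. Kozuno, M. Valko, V. Perchet. 2025. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*.
- Foster, D. J., A. Rakhlin. 2020. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Foster, D. P., H. P. Young. 2006. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*.
- *Fully online decentralized learning in Markov α-potential games with high-probability Nash regret and last-iterate guarantees.* arXiv:2612.40623.
- Germano, F., G. Lugosi. 2007. Global Nash convergence of Foster and Young's regret testing. *Games Econ. Behav.*
- Goldberg, P., A. Roth. 2016. Bounds for the query complexity of approximate equilibria. *ACM Trans. Econ. Comput.*
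- Impagliazzo, R., R. Lei, T. Pitassi, J. Sorrell. 2022. Reproducibility in learning. *STOC*.
- Jordan, J. 1991. Bayesian learning in normal form games. *Games Econ. Behav.*
- Kalai, A., S. Vempala. 2005. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*
- Levy, O., A. Cohen, A. Cassel, Y. Mansour. 2023. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*.
- Liu, Q., T. Yu, Y. Bai, C. Jin. 2021. A sharp analysis of model-based reinforcement learning with self-play. *ICML*.
- Miller, G., R. Peng, S. C. Xu. 2013. Parallel graph decompositions using random shifts. *SPAA*.
- Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Yongacoglu, B., G. Arslan, S. Yüksel. 2023. Satisficing paths and independent multi-agent reinforcement learning in stochastic games. *SIAM J. Math. Data Sci.*

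# Appendix

## A Auxiliary Results

Write $\mathrm{Hel}^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. This is a squared Euclidean distance, so
$$\mathrm{Hel}^2(P,P'')\le2\,\mathrm{Hel}^2(P,P')+2\,\mathrm{Hel}^2(P',P'').\tag{6}$$
Let $P=Q(\pi,v)$ and $P'=Q(\pi,v')$ for one policy and two smooth views. These laws have the same support, and $|\log(P/P')|\le B-2$ on it. They satisfy
$$\mathrm{Hel}^2(P,P')\le\mathrm{KL}(P\|P')\le B\,\mathrm{Hel}^2(P,P'),\tag{7}$$
$$\mathbb E_P\log^2(P/P')\le B\,\mathrm{KL}(P\|P'),\tag{8}$$
$$\mathrm{KL}(P\|P')=\sum_kq^{\pi,v}(k)\,\mathrm{KL}\big(v(\cdot|k)\,\|\,v'(\cdot|k)\big).\tag{9}$$

Inequality (7) is the standard comparison $\mathrm{Hel}^2\le\mathrm{KL}\le(2+\log\max(P/P'))\,\mathrm{Hel}^2$ (Birgé and Massart 1998).

For (8), note that $e^{-y}-1+y\ge y^2/(2+y_+)$ for all real $y$. For $y\le0$ this follows from the exponential series, and for $y\ge0$ it is equivalent to $e^{-y}\ge(2-y)/(2+y)$. Substitute $y=\log(P/P')$ and use $\mathbb E_Pe^{-y}=1$.

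Identity (9) is the chain rule. It shows that $\mathrm{KL}(P\|P')$ is convex in $v'$.

## B Proof of Proposition 1

The vectors $q^{\pi,\hat v}$, for $\pi\in X_i$, form a convex polytope, which contains a positive vector because $\hat v$ is smooth. The value $J(\pi,\hat v)$ is linear in $q^{\pi,\hat v}$. So the objective defining $b_i$ is strictly concave on the positive part of the polytope and has a unique maximizer $\hat q>0$. A positive occupancy vector determines its policy. The exponential of the objective is jointly continuous in $(\pi,\hat v)$ and has a unique maximizer on the compact set $X_i$. Hence $b_i$ is continuous.

Write $q^\pi=q^{\pi,\hat v}$. First-order optimality in the direction $q^\pi-\hat q$ gives
$$J(\pi,\hat v)-J(x_i,\hat v)+\frac1\gamma\sum_k\frac{q^\pi(k)}{\hat q(k)}\le\frac M\gamma.\tag{10}$$

Let $e(k)=\mathrm{TV}(v(\cdot|k),\hat v(\cdot|k))$ and $\Sigma=\sum_k\hat q(k)e(k)^2$. Let $V_{h+1}$ be the value-to-go of $\pi$ in $v$. Telescoping over steps,
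$$J(\pi,v)-J(\pi,\hat v)=\sum_{k=(h,s,a)}q^\pi(k)\sum_{(r,s')\in\mathcal Y}(v-\hat v)(r,s'\mid k)\,\big(r+V_{h+1}(s')\big).$$
The last factor lies in $[0,H]$. By the AM–GM inequality and $q^\pi(k)\le1$,
$$|J(\pi,v)-J(\pi,\hat v)|\le H\sum_kq^\pi(k)e(k)\le\frac1{2\gamma}\sum_k\frac{q^\pi(k)}{\hat q(k)}+\frac{\gamma H^2}2\Sigma.$$
Apply this to $\pi$ and to $x_i$, and add (10). The left side of the proposition is then at most $3M/(2\gamma)+\gamma H^2\Sigma$.

It remains to bound $\Sigma$. Let $q=q^{x_i,v}$, and let $\mathrm{KL}$ denote the divergence in the proposition. Since $\hat q\le2q+2(\sqrt{\hat q}-\sqrt q)^2$ and $e\le1$,
$$\Sigma\le2\sum_kq(k)e(k)^2+2\sum_k\big(\sqrt{\hat q(k)}-\sqrt{q(k)}\big)^2\le\mathrm{KL}+2H\cdot\mathrm{KL}.$$
The first term is bounded by Pinsker's inequality and (9). The second is bounded by data processing at each of the $H$ steps and (7). So $\Sigma\le3H\cdot\mathrm{KL}$. ∎

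## C Proof of Proposition 2

Every world $\omega$ belongs to its own cell. It is therefore one of the options, and $Y(\omega)\ge E_{i,t}(\omega)$.

**Part (a).** One episode adds at most $B$ to $E$, which settles the case $t=\tau$. If $t>\tau$, then $\bot$ was admissible for player $i$ in the parent of $\omega$, so the parent has $E\le\Lambda+w$. Hence $E_{i,t}(\omega)\le\Lambda+w+B\le2\Lambda$.

**Part (b).** Suppose that $c\ne\bot$ is admissible in $\omega$. Comparing $Y(c)$ with $Y(\omega)$ and with $Y(\bot)$, and using $\xi_{i,t}(c)+w\le2R$, gives
$$D_{i,t}(\omega,c)\le2R,\qquad E_{i,t}(\omega)\ge\Lambda-2R.\tag{11}$$

Let $\sigma'$ be $\sigma$ with $(t,c)$ appended, and suppose that $C'=C_{i,t+1}(\sigma')$ is nonempty. Let $I=\{\tau,\dots,t\}$ be the round that ends at $t$, and write
$$C_u=C_{i,u}(\sigma),\qquad m_u=\mu_u(C_u),\qquad m'=\mu_{t+1}(C').$$
For $u\ge\tau$, the parent of every world in $C_{u+1}$ lies in $C_u$. So the weight of a cell never increases within a round, and $m_\tau\ge\dots\ge m_t\ge m'$. By induction on $|\sigma|$, it suffices to prove $m_\tau\ge(1+\kappa)m'$.

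Define $\Gamma=\sum_{u\in I}\mathrm{Hel}^2(Q_u^c,\hat Q_u)$. Let $\omega$ be the parent of some world in $C'$. By (6), (7) and (11),
$$\Lambda-2R\le E_{i,t}(\omega)\le B\sum_{u\in I}\mathrm{Hel}^2(Q_u^\omega,\hat Q_u)\le B(4R+2\Gamma).$$
Also $\Gamma\le2D_{i,t}(\omega,c)+2E_{i,t}(\omega)\le4R+4\Lambda$. Since $\Lambda=16B^2R$ and $B\ge2$, these inequalities give
$$4BR\le\Gamma\le5\Lambda.\tag{12}$$

The forecast in episode $u$ is the weighted average of the views in $C_u$. By (7) and the convexity in (9),
$$\mathrm{Hel}^2(Q_u^c,\hat Q_u)\le\sum_{\omega\in C_u}\frac{\mu_u(\omega)}{m_u}\mathrm{KL}(Q_u^c\|Q_u^\omega)\le\frac B{m'}\sum_{\omega\in C_u}\mu_u(\omega)\,\mathrm{Hel}^2(Q_u^c,Q_u^\omega).$$
Sum over $u$, and write each weight as the total weight of the world's descendants in $\mathcal W_{t+1}$. This gives
$$\Gamma\le\frac B{m'}\sum_{\omega'}\mu_{t+1}(\omega')F(\omega'),\qquad F(\omega')=\sum_{u\in I:\ \omega'|u\in C_u}\mathrm{Hel}^2\big(Q_u^c,Q_u^{\omega'|u}\big).$$
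Here $\omega'$ ranges over the descendants of $C_\tau$ in $\mathcal W_{t+1}$, whose total weight is $m_\tau$.

If $\omega'\in C'$, then $F(\omega')\le2R$ by (7) and (11). For any other $\omega'$, the sum defining $F(\omega')$ runs over an initial segment $\{\tau,\dots,u'\}$ of $I$. By (6), (7), part (a) and (12),
$$F(\omega')\le2\Gamma+2E_{i,u'}(\omega'|u')\le14\Lambda.$$
Therefore
$$4BR\le\Gamma\le2BR+14B\Lambda\,\frac{m_\tau-m'}{m'},$$
so $(m_\tau-m')/m'\ge R/(7\Lambda)=\kappa$. ∎

## D Proof of Proposition 3

We first analyze one test with random bonuses.

**Lemma 1.** *Let $C$ be a finite nonempty set. Let $Y(\bot)=\Lambda$ and $Y(c)=l_c+\xi_c$ for $c\in C$, where the $l_c$ are fixed and the $\xi_c$ are independent exponential variables of rate $z/R$. Let $O$ be the set of options whose value is within $w$ of the largest, and let $\nu=|O|$. Then*
$$\mathbb E\Big[\nu\sum_{o\in O}\lambda^{\mathbf 1\{o\ne\bot\}}\Big]\le1.$$

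*Proof.* We ignore exact ties, which have probability zero. By memorylessness, for every real $f$,
$$\Pr\big(Y(c)\le f+2w\ \big|\ Y(c)>f\big)\le1-e^{-2zw/R}\le\rho.\tag{13}$$
Let $\mathcal J=\{\max_cY(c)>\Lambda-w\}$. Outside $\mathcal J$ we have $O=\{\bot\}$, and the quantity in the lemma equals $1$. On $\mathcal J$, it equals $\lambda$ if $\nu=1$, and it is at most $\nu^2$ otherwise.

Let $f_c=\max\{\Lambda-w,\max_{c'\ne c}Y(c')\}$, which is independent of $Y(c)$. The events $\{Y(c)>f_c\}$ partition $\mathcal J$. On such an event, $\nu\ge2$ forces $Y(c)\le f_c+2w$. By (13),
$$\Pr(\nu\ge2)\le\rho\Pr(\mathcal J).$$

Now let $j\ge1$. For a proper subset $A\subset C$ of size $j$, put $f_A=\max_{c\in C\setminus A}Y(c)$. The events
$$\{f_A\ge\Lambda-w\ \text{ and }\ Y(c)>f_A\text{ for all }c\in A\}$$
are disjoint and contained in $\mathcal J$. If $\nu\ge j+2$, then at least $j+1$ elements of $C$ lie in $O$. So one of these events occurs, with $Y(c)\le f_A+w$ for all $c\in A$. Condition on the values outside $A$ and apply (13) independently to each $c\in A$. This gives
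$$\Pr(\nu\ge j+2)\le\rho^j\Pr(\mathcal J).$$

Since $\rho\le1/10$,
$$\mathbb E[\nu^2\mathbf 1\{\nu\ge2\}]\le\Pr(\mathcal J)\Big(4\rho+\sum_{j\ge1}(2j+3)\rho^j\Big)\le10\rho\Pr(\mathcal J).$$
The expectation in the lemma is thus at most $1-\Pr(\mathcal J)+(\lambda+10\rho)\Pr(\mathcal J)=1$. ∎

We prove the proposition by induction on $t$. Suppose that (4) holds for all earlier episodes. Since $\Phi_1=n^2$, we have $\Phi_t\le en^2$.

**Size of the tree.** Take $\omega\in\mathcal W_t$ and let $j=\max_i|\sigma_i|$. We have $|\omega|\le Nj$ and $\lambda^N\ge1-10N\rho\ge1-\kappa/4$. By the definition of $\Phi_t$ and Proposition 2(b),
$$\frac{(1-\kappa/4)^j}{en^2}\le\mu_t(\omega)\le(1+\kappa)^{-j}.\tag{14}$$
Since $(1+\kappa)(1-\kappa/4)\ge1+\kappa/2$, it follows that $(1+\kappa/2)^j\le en^2$. Hence
$$j\le\frac4\kappa\log(en^2)\le448B^2z.$$
Moreover $(1-\kappa/4)^j\ge(1+\kappa/2)^{-j}\ge1/(en^2)$. By (14), every world has weight at least $(en^2)^{-2}$, so $|\mathcal W_t|\le8n^4$.

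**Existence of the bonuses.** Steps 1 and 2 of episode $t$ do not involve the bonuses of that episode. Draw all $\xi_{i,t}(c)$ independently from the exponential law of rate $z/R$. Let $O_i$ be player $i$'s set of admissible options in $\omega$. The children of $\omega$ contribute
$$\frac{\lambda^{|\omega|}}{\mu_t(\omega)}\prod_{i=1}^N\Big(|O_i|\sum_{o\in O_i}\lambda^{\mathbf 1\{o\ne\bot\}}\Big)$$
to $\Phi_{t+1}$. The $N$ factors are independent, so Lemma 1 gives $\mathbb E\,\Phi_{t+1}\le\Phi_t$.

All bonuses are at most $R$ with probability at least $1-8Nn^4e^{-z}\ge T/(T+1)$. Conditionally on this event, the mean of $\Phi_{t+1}$ is at most $(1+1/T)\Phi_t$. So some table with entries in $[0,R]$ satisfies (4). ∎

## E Proof of Proposition 4

Consider an idealized run in which each trajectory is modified before the player receives it. By (2) and maximal coupling, we can make $o_{i,t}$ have conditional law $Q(x_{i,t},v_i^{\theta^*}(x_t))$ given the past, while changing it with probability at most $\delta/(2NT)$. The real and idealized runs then agree throughout with probability at least $1-\delta/2$. It suffices to prove the claim for the idealized run with failure probability $\delta/2$. The argument uses each player's conditional law separately, so dependence between players does not matter.

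**Concentration.** Put $\alpha=\sqrt{Bz/\Lambda}=w/(16\Lambda)\le1/4$. Fix $i$, $t$ and $\omega\in\mathcal W_t$, with current round $I$. Let $(Q'_u)_{u\in I}$ be either $(\hat Q_u)$, or $(Q^c_u)$ for some $c$ in the cell of $\omega$. Write
$$Z_u=\log\frac{Q_u^\omega(o_{i,u})}{Q'_u(o_{i,u})},\qquad d_u=\mathrm{KL}(Q_u^\omega\|Q_u').$$
The event $\{\omega_u=\omega|u\}$ is determined before episode $u$. On it, $o_{i,u}$ has conditional law $Q_u^\omega$. For $\beta=\pm\alpha/B$ we have $|\beta Z_u|\le1$. On this event, (8) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb E[e^{\beta Z_u}\mid\text{past}]\le\exp\big((\beta+\beta^2B)d_u\big).$$
Consequently,
$$\mathbb E\exp\Big(\sum_{u\in I}\mathbf 1\{\omega_u=\omega|u\}\big(\beta Z_u-(\beta+\beta^2B)d_u\big)\Big)\le1.$$
If $\omega_t=\omega$, all the indicators equal one. By Markov's inequality and $Bz/\alpha=\alpha\Lambda$, the probability that $\omega_t=\omega$ and
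$$\Big|\sum_{u\in I}(Z_u-d_u)\Big|>\alpha\sum_{u\in I}d_u+\alpha\Lambda$$
is at most $2e^{-z}$.

There are at most $NT\cdot8n^4\cdot16n^4$ choices of $(i,t,\omega,Q')$. So with probability at least $1-\delta/2$, none of these events occurs. In that case, whenever $\omega_t=\omega\in\mathcal W_t$, Proposition 2(a) gives, for every player $i$ and every $c$ in her cell,
$$|L(c)-L^\omega(c)|\le\alpha\big(E_{i,t}(\omega)+D_{i,t}(\omega,c)+2\Lambda\big)\le\alpha\big(D_{i,t}(\omega,c)+4\Lambda\big).\tag{15}$$

**Induction.** Clearly $\omega_1\in\mathcal W_1$. Suppose that $\omega_t=\omega\in\mathcal W_t$, and fix a player. She chooses an option $\hat o$ that maximizes $\hat Y$, where $\hat Y(\bot)=\Lambda$ and $\hat Y(c)=L(c)+\xi_{i,t}(c)$. Let $o^*$ maximize $Y$. We claim that $|\hat Y-Y|\le8\alpha\Lambda$ at both options. This is trivial at $\bot$, and otherwise by (15) it suffices to show $D\le4\Lambda$.

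- If $o^*\ne\bot$, then $D_{i,t}(\omega,o^*)\le2R$ by (11).
- If $\hat o\ne\bot$, then $L(\hat o)\ge\Lambda-R\ge0$. With $D=D_{i,t}(\omega,\hat o)$, inequality (15) gives $0\le2\Lambda-D+(D+4\Lambda)/4$, so $D\le4\Lambda$.

It follows that $Y(\hat o)\ge Y(o^*)-16\alpha\Lambda=Y(o^*)-w$. Every player therefore chooses an admissible option, and $\omega_{t+1}\in\mathcal W_{t+1}$. ∎

## F Proof of Theorem 2

Here $H=1$ and $M=K$. Before a switch, $x_{i,u}(a)\ge1/(K+\gamma)$. This is clear for the uniform policy, and it follows from (10) for a response.

Let $Z_u=y_u\mathbf 1\{a_u=a\}/x_{i,u}(a)-y_u$. Its conditional mean is $g_u(a)$, its conditional second moment is at most $1/x_{i,u}(a)$, and $|\eta Z_u|\le1$. Hence
$$\exp\sum_{u\le t}\Big(\pm\eta\big(Z_u-g_u(a)\big)-\frac{\eta^2}{x_{i,u}(a)}\Big)$$
is a supermartingale for either sign. By Ville's inequality and a union bound, with probability at least $1-\delta$, every player using the rule satisfies
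$$\sum_{u\le t}g_u(a)-\frac\ell\eta\ \le\ U_t(a)\ \le\ \sum_{u\le t}\Big(g_u(a)+\frac{2\eta}{x_{i,u}(a)}\Big)+\frac\ell\eta\tag{16}$$
for all $a$ and all $t$ up to her switch.

**Self-play.** Consider the run with switching disabled. With probability at least $1-2\delta$, both (16) and the event of Proposition 4 hold. Since $2\eta\le1/(2\gamma)$, inequality (2) and Proposition 1 with the pure policy $a$ give
$$g_u(a)+\frac{2\eta}{x_{i,u}(a)}\le\frac1T+\frac{2K}\gamma+3\gamma\,\mathrm{KL}_{i,u}.$$
By (5), every partial sum of the right side is at most $\mathcal R_T$. So $U_t(a)\le\mathcal R_T+\ell/\eta$ throughout, and no monitor fires. The monitored run therefore coincides with this run, whose Nash regret is at most $\mathcal R_T$.

**Arbitrary opponents.** One episode increases $U_t(a)$ by at most $K+\gamma+1$. On the event (16), the regret against $a$ up to the switch, or up to $T$ if there is none, is thus at most
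$$\mathcal R_T+\frac{2\ell}\eta+K+\gamma+1\le\mathcal R_T+10(K+\gamma)\ell.$$
The failure event adds at most $\delta T=1$ in expectation. After the switch, anytime EXP3 has expected regret at most $2\sqrt{KT\log K}$ against each fixed action (Bubeck and Cesa-Bianchi 2012, Theorem 3.1). Adding the three terms completes the proof. ∎
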